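# Differential Privacy Makes Poisoning Attacks Data-oblivious, at a Tight Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiding the training set can weaken poisoning attacks, but training sets are rarely hidden perfectly. We study attackers who see an arbitrary $\varepsilon$-differentially private release of the whole training set. Suppose a task can be solved with $n$ examples against data-oblivious poisoning at rate $\eta+\gamma$. We show that if $\varepsilon\le(\gamma/108)^k$, then $O(n^{1+1/k}+n/\gamma)$ examples suffice against such attackers at rate $\eta$, whatever the dimension or the domain. The defense is to run the original learner on a random subsample. The exponent is optimal for every $k$: if $\varepsilon\ge20(6\gamma)^{k+1}$, some task forces every learner to use $\Omega(n^{1+1/k})$ examples, and if $\varepsilon\ge120\gamma$, no finite number suffices. Our method also shows that a random constant fraction of the coordinates of any source with entropy rate near one is exactly a mixture of bit-fixing sources, with few fixed coordinates on average. This gives a constant-overhead defense for classification with noisy labels.

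## 1 Introduction

A guarantee against adversarial training data depends on what the adversary can change and on what it knows. This paper concerns the second assumption.

**Poisoning attacks.** A poisoning adversary inserts examples into a training set to make the learner fail. Deng, Garg, Jha, Mahloujifar, Mahmoody and Thakurta [1] distinguished *data-oblivious* adversaries, who know only the data distribution, from *data-aware* adversaries, who also see the sample. They separated the two for the Lasso. Later work gave separations that hold for all learners [4, 5], and on unbounded domains the gap can be infinite [5].

**How secret must the training data be?** Deng et al. suggested that robustness gives a new reason to keep training data private, even if only partially. The oblivious model, however, assumes perfect secrecy. That assumption fails once a statistic, a checkpoint or a synthetic dataset is published. The standard guarantee for such releases is differential privacy, which for constant $\varepsilon$ still allows leakage proportional to the size of the dataset.

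> *If an attacker sees the training set only through a differentially private mechanism, can we recover the robustness that perfect secrecy would give? How much data does this cost?*

We answer the first question for all tasks, and the second up to constant factors in the worst case.

**Implications of our results.**

- **Privacy provably protects integrity.** Every defense against oblivious attacks extends to attackers who see sufficiently private releases. The final learner need not be private.
- **Defenses can be reused.** The reduction makes one black-box call to the original learner.
- **Stronger privacy saves data.** For constant $\gamma$, the sample size is $n^{1+o(1)}$ when $\varepsilon=o(1)$. It is $O(n)$ when $\varepsilon\le n^{-c}$, for any constant $c>0$.

### 1.1 Our Contributions

**A tight trade-off for all tasks.** Consider the tasks solvable with $n$ examples against oblivious poisoning at rate $\eta+\gamma$. Theorems 3.1 and 3.2 determine their worst-case sample complexity against $\varepsilon$-private attackers at rate $\eta$.

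| Privacy level | Worst-case number of examples |
|---|---|
| $\varepsilon\gg\gamma$ | no finite bound |
| $\gamma^2\ll\varepsilon\ll\gamma$ | $\Theta(n^2)$ |
| $\gamma^3\ll\varepsilon\ll\gamma^2$ | $\Theta(n^{3/2})$ |
| $\gamma^{k+1}\ll\varepsilon\ll\gamma^k$ | $\Theta(n^{1+1/k})$ |

**A simulation theorem.** Conditioning on a private release correlates the training examples. We show that a random subsample can nevertheless be simulated by fixing a small fraction of its examples and drawing the rest independently from the original distribution (Proposition 3.4).

**Classification.** For noisy labels from a finite set, the simulation is exact and needs only a bound on mutual information (Appendix A). In particular, fully data-aware label flipping at a small enough constant rate reduces to label-oblivious tampering with constant sample overhead.

### 1.2 Related Work

Blanc, Lange, Malik and Tan [2] introduced subsampling as a general defense against adaptive contamination. Blanc and Valiant [3] proved that $O(n^4\log^2|\Omega|)$ examples suffice on a domain $\Omega$. They start from robustness to i.i.d. contamination, keep the budget unchanged, and allow fully aware attackers. Lechner, Bie and Kamath [5] showed that dependence on the domain is then unavoidable. Canonne et al. [4] separated oblivious and aware attacks for Gaussian mean testing. We use the oblivious model of [1, 4] and show that privacy removes the dependence on the domain.

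Ma, Zhu and Hsu [6] obtain robustness from privacy of the *learner*, with guarantees that decay exponentially in the number of poison points. Max-information bounds [8, 9] control what a private release reveals, but they can inflate failure probabilities by $e^{\Theta(\varepsilon^2n)}$. For a learner with constant failure probability, they require $\varepsilon=O(n^{-1/2})$.

Writing a single posterior as "usually the prior, occasionally something else" is familiar from noisy leakage [10] and the privacy blanket [11]. Those works treat independent leakage from each coordinate. For global leakage, the closest tools are presampling [12, 13] and the pinning lemma [14, 15]. Our lower bound adapts the indicator examples of [5] and the idea of suppressing collisions, which underlies the support-size separation of [3].

## 2 Defining Threat Models: Data-oblivious and Private-view Poisoning

**Notation.** The domain $\Omega$ is countable, and no bound depends on its size. A *task* is a collection of instances $(D,\mathsf{Good})$, where $D$ is a distribution on $\Omega$ and $\mathsf{Good}$ is a set of acceptable outputs. In feature selection, for example, the only acceptable output is the true support. A *learner* is a randomized map from multisets of examples to outputs. It knows the task but not the instance. We write $X_S=(X_i)_{i\in S}$, and $X_{-j}$ for all coordinates except $j$. Logarithms are natural.

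An algorithm $A$ is $(\varepsilon,\delta)$-*differentially private* [7] if $\Pr[A(x)\in E]\le e^\varepsilon\Pr[A(x')\in E]+\delta$ for every event $E$ and all inputs $x,x'$ that differ in one entry.

**Definition 2.1 (Poisoning games).** The following game has a learner $L$, a sample size $m$ and a rate $\eta$. The adversary $A$ is computationally unbounded and knows $L$ and the instance.

1. The challenger samples $X\sim D^M$, where $M=m-\lfloor\eta m\rfloor$.
2. The adversary produces a list $Z=A(X)$ of $\lfloor\eta m\rfloor$ examples.
3. The challenger runs $L$, with fresh coins, on the multiset union of $X$ and $Z$.
4. The learner fails if its output is not in $\mathsf{Good}$.

The adversary is *data-oblivious* if it ignores $X$. It is *$(\varepsilon,\delta)$-private* if $A$ is $(\varepsilon,\delta)$-differentially private, and *data-aware* if it is unrestricted.

**Why put the privacy condition on the adversary?** Privacy is preserved by post-processing. The definition therefore covers every attacker whose entire view of the clean data is private, including attackers who choose the mechanism or interact with it.

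**What about partial knowledge?** The experiments of [1] consider attackers who read a random $p$ fraction of the data. Such examples can be counted as poison. Our upper bound thus also covers this knowledge in addition to a private release, with $\eta+p$ in place of $\eta$.

## 3 Reducing Private-view Poisoning to Data-oblivious Poisoning

For a learner $L$ on $n$ examples, let $L_m$ take $m$ examples and run $L$ on $n$ of them, chosen uniformly without replacement.

**Theorem 3.1 (Reduction).** There is an absolute constant $C$ such that the following holds. Let $k\ge1$ be an integer, $\eta\ge0$, $\gamma>0$, $\eta+\gamma<1$ and $\beta\in(0,1)$. Suppose that, on some instance, $L$ uses $n$ examples and fails with probability at most $\beta_0$ against every data-oblivious adversary of rate $\eta+\gamma$. If
$$\varepsilon\le(\gamma/108)^k\qquad\text{and}\qquad m\ge Cn\left(\frac1\gamma+\Big(\frac n\beta\Big)^{1/k}\right),$$
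then against every $(\varepsilon,\delta)$-private adversary of rate $\eta$, the learner $L_m$ fails on that instance with probability at most
$$\beta_0+\beta+3e^{-\gamma^2n/8}+Cm^3\delta\ln(e/\delta).$$
The last term is zero when $\delta=0$.

**Theorem 3.2 (Optimality among all learners).** Fix an integer $k\ge0$, rates $\eta,\gamma>0$ with $\eta+\gamma\le1/4$, a number $\beta\in(0,1/2)$, and $\varepsilon$ with $20(6\gamma)^{k+1}\le\varepsilon\le1$. There is $c>0$ such that, for all large $n$, some task has both of the following properties.

1. A learner with $n$ examples fails with probability at most $\beta$, on every instance and against every data-oblivious adversary of rate $\eta+\gamma$.
2. Every learner with $m\le cn^{1+1/k}$ examples fails with probability at least $1/2-\beta$, on some instance and against some $(\varepsilon,0)$-private adversary of rate $\eta$. For $k=0$ this holds for every $m$.

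**The main idea behind the proof.** A natural approach is to reveal extra examples until the subsample is nearly independent. The pinning lemma leaves total correlation of order $n^2/m$, so this approach stops at $m\approx n^2$. We instead move the correlations into a few examples that the oblivious adversary can supply.

We replace each retained example by a *tag*. Usually the tag says "draw a fresh example", and occasionally it specifies the example. Because it rarely specifies anything, the tag must exaggerate the example's dependence on the other examples. It therefore reveals more about them than the example did, but by at most a factor $O(1/\gamma)$. Discarding an example removes information about the others. If we retain only a small fraction $\rho$, these losses outweigh the gains.

We track this balance at $k$ scales. Privacy says that every posterior starts within a factor $1\pm O(\varepsilon)$ of the prior. Moving a deviation up one scale, by a factor $O(1/\gamma)$, costs a factor $O(\rho/\gamma)$. The simulation errs only when a deviation reaches order $\gamma$, which takes $k$ such moves. The total error is $O(n\rho^k)$.

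The following quantity measures deviations above a given scale.

**Definition 3.3 (Exposure).** For $\tau\in[0,1/4]$ and $v\ge0$, let
$$\Phi_\tau(v)=\int_1^v(v-s)\,\mathbf 1\{|s-1|>\tau\}\,\frac{ds}{s}.$$
The *posterior density* of $X_j\sim D$ given $Y$ is $u(a\mid Y)=\Pr[X_j=a\mid Y]/D(a)$, defined on the support of $D$. The *$\tau$-exposure* is
$$\mathsf{Ex}_\tau(X_j\mid Y)=\mathbb E_Y\,\mathbb E_{a\sim D}\,\Phi_\tau(u(a\mid Y)).$$

The function $\Phi_\tau$ is nonnegative and convex, vanishes on $[1-\tau,1+\tau]$, and is nonincreasing in $\tau$. Since $\Phi_0(v)=v\ln v-v+1$, the $0$-exposure is the mutual information $\mathrm I(X_j;Y)$.

**Proposition 3.4 (Simulation).** Let $\theta\in(0,1/4]$, let $k\ge1$ be an integer, and let $\varepsilon=(\theta/18)^k$ and $\rho\le\theta/2200$. Suppose $X\sim D^M$ and a discrete variable $Z$ satisfy $\mathsf{Ex}_{2\varepsilon}(X_j\mid Z,X_{-j})\le\xi$ for all $j$. Independently of $(X,Z)$, let $I$ contain each index independently with probability $\rho$.

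Then there are tags $W_i\in\Omega\cup\{\bot\}$ and examples $X_i'$ for $i\in I$, and a variable $H$ that determines $I$, $Z$ and the tags, such that:

1. Given $H$, we have $X_i'=W_i$ whenever $W_i\ne\bot$, and the other $X'_i$ are independent samples from $D$.
2. Given $I$, for each $J\subseteq I$, the number of $i\in J$ with $W_i\neq\bot$ is stochastically dominated by $\mathrm{Bin}(|J|,3\theta)$.
3. $\Pr[X'_I\ne X_I]\le\rho M\,(400\rho^k+100\xi/\theta)$.

We next describe the construction. The estimates are proved in Appendix C.

### 3.1 The Tagging Process

To *decode* a tag $W$, output $W$ if $W\ne\bot$, and a fresh sample from $D$ otherwise. A *tagging rule* assigns a distribution $g_u$ on tags to each density $u$.

The *schedule* consists of $I$ and an independent uniformly random ordering of the indices. All posteriors are computed with the schedule fixed. Let $S_t$ be the set of indices remaining after $t$ steps, and let $H_0=Z$. At step $t+1$, process the next index $i$ as follows.

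- If $i\notin I$, set $H_{t+1}=H_t$.
- If $i\in I$, let $u$ be the posterior density of $X_i$ given $(H_t,X_{S_{t+1}})$. Conditionally on these variables, generate $W_i\sim g_u$ and its decoding $X'_i$, with $X_i'$ maximally coupled to $X_i$. This step uses only $(H_t,X_{S_t})$ and fresh randomness. Set $H_{t+1}=(H_t,W_i)$.

Finally, $H$ consists of the schedule and $H_M$.

**The decodings are independent.** We claim that, given $(H_t,X_{S_t})$, the examples $X_i'$ generated so far are independent decodings of their tags. A new pair $(W_i,X_i')$ depends only on the conditioned variables and fresh randomness, so conditioning on it does not change the law of the earlier decodings. That law depends only on $H_t$, so forgetting $X_i$ does not change it either. By construction, $X'_i$ is a decoding of $W_i$ given $(H_{t+1},X_{S_{t+1}})$. The claim follows by induction, and it gives item 1 for every tagging rule.

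**Exposure satisfies a balance equation.** For $t<M$, let $V_t(\tau)$ be the average of $\mathsf{Ex}_\tau(X_j\mid H_t,X_{S_t\setminus\{j\}})$ over the schedule and a uniform $j\in S_t$. For $t<M-1$, take a uniform ordered pair of distinct $i,j\in S_t$ and put $Y=(H_t,X_{S_t\setminus\{i,j\}})$. Let $W_i$ be the tag that $i$ would receive if it were processed next and retained. Define
$$\Delta_t(\tau)=\mathbb E\big[\mathsf{Ex}_\tau(X_j\mid Y,X_i)-\mathsf{Ex}_\tau(X_j\mid Y)\big],$$
$$\Gamma_t(\tau)=\mathbb E\big[\mathsf{Ex}_\tau(X_j\mid Y,W_i)-\mathsf{Ex}_\tau(X_j\mid Y)\big].$$
Both are nonnegative by convexity. The law of $(H_t,X)$ depends only on the first $t$ steps of the schedule. Given those steps, the next index is uniform in $S_t$ and is retained with probability $\rho$. Hence
$$V_{t+1}(\tau)=V_t(\tau)-\Delta_t(\tau)+\rho\,\Gamma_t(\tau).\tag{1}$$

### 3.2 Why the Exponent Is Tight

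Consider a sparse, random-like relation on $(k+1)$-tuples of examples. An oblivious attacker with a $\gamma$ fraction of the examples can bias only the tuples that it supplies entirely, which form a $\gamma^{k+1}$ fraction. A private attacker can bias almost all related tuples by $\Omega(\varepsilon)$, provided that they rarely overlap.

Related tuples first appear among $n$ examples at density about $n^{-(k+1)}$. At that density, they rarely overlap among $m$ examples until $m^k\approx n^{k+1}$. Appendix C.3 turns this into a task that is hard for every learner.

## 4 Conclusion

Differential privacy can replace perfect secrecy as a defense against poisoning, for every task and on domains of any size. In the worst case, the required spare budget is proportional to $\varepsilon$, and the sample exponent passes through the values $2,3/2,4/3,\dots$ as privacy improves. We have not optimized constants. Our hard task is artificial and has many acceptable answers. We leave open whether tasks with a unique answer, such as exact feature selection, admit a smaller overhead.

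## A Constant Overhead for Classification

On a fixed finite alphabet, a different tagging rule makes the simulation exact.

**Proposition A.1 (Exact simulation).** Let $X_i\sim D_i$, $i\in[m]$, be independent variables in a finite set $\Sigma$, with $D_i(a)\ge\mu>0$ for all $i$ and $a$. Suppose $\mathrm I(X;Z)\le\ell m$. Let $\theta\in(0,1)$ and $\rho\le\theta\mu/13$. Choose $M=\lceil m/2\rceil$ indices uniformly, and put each into $I$ independently with probability $\rho$.

Then there is a variable $H$, determining $I$ and $Z$, given which the $X_i$ for $i\in I$ are independent and each is either fixed or distributed as $D_i$. The expected number of fixed coordinates is at most $\rho M(\theta+2\sqrt{\ell/\mu})$.

*Proof.* Run the tagging process on the $M$ chosen indices, with $D_i$ as the prior for index $i$. Use the rule
$$g_u(\bot)=\lambda_u:=(1-\theta)\min_au(a),\qquad g_u(a)=D_i(a)(u(a)-\lambda_u).$$
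Its decoding has density exactly $u$, so $X'_i=X_i$. Independence follows from Section 3.1.

Let $v,u$ be densities, and let $K<\infty$ be the relative entropy of $vD_i$ with respect to $uD_i$. We claim that
$$\mathrm{KL}(g_v\|g_u)\le13K/(\theta\mu).\tag{2}$$
Write $B_0(x,y)=x\ln(x/y)-x+y$, with $B_0(0,0)=0$. This function is homogeneous, and it increases as either argument moves away from the other. Evaluate at a minimizer of $u$ if $\min v\ge\min u$, and at a minimizer of $v$ otherwise. This gives
$$B_0(\lambda_v,\lambda_u)\le\max_aB_0(v(a),u(a))\le K/\mu.$$

Put $\omega(d,y)=\int_0^{|d|}\frac{|d|-s}{y+s}\,ds$. It decreases in $y$ and satisfies $\omega(d,\theta y)\le\omega(d,y)/\theta$. It is convex in $d$ with $\omega(2d,y)\le4\omega(d,y)$, so $\omega(d+d',y)\le2\omega(d,y)+2\omega(d',y)$. Moreover,
$$\omega(x-y,y)\le B_0(x,y)\le3\omega(x-y,y).$$
Indeed, $B_0=\omega$ when $x\ge y$. When $x<y$, in units of $(x-y)^2/y$, we have $B_0\in[1/2,1]$ and $\omega\in[3/8,1/2]$, using Lemma C.1(c).

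If $u(a)=0$, both tag laws give $a$ probability zero. Otherwise $u(a)-\lambda_u\ge\theta u(a)$ and $u(a)\ge\lambda_u$, so the properties of $\omega$ give
$$B_0(v(a)-\lambda_v,\,u(a)-\lambda_u)\le\frac6\theta\big(B_0(v(a),u(a))+B_0(\lambda_v,\lambda_u)\big).$$
Averaging over $a\sim D_i$ and adding the term for $\bot$ proves (2).

Mutual information is at most the expected relative entropy to any fixed reference law. Apply (2) with $v$ the posterior density of $X_i$ given $(Y,X_j)$, and $u$ its posterior density given $Y$. We obtain
$$\mathrm I(X_j;W_i\mid Y)\le\frac{13}{\theta\mu}\,\mathrm I(X_j;X_i\mid Y).$$
By (1), $V_t(0)$ is nonincreasing in $t$.

For a random ordering $\pi$ of $[m]$, let $c_t=\mathbb E\,\mathrm I(X_{\pi(t)};Z,X_{\pi(1)},\dots,X_{\pi(t-1)})$. These numbers are nondecreasing, and by the chain rule they sum to $\mathrm I(X;Z)$. Hence $V_0(0)=c_M\le2\ell$.

A posterior with relative entropy $K$ from the prior satisfies $K\ge\mu(1-\min u)^2/2$. Its tag differs from $\bot$ with probability $1-\lambda_u\le\theta+\sqrt{2K/\mu}$. Jensen's inequality completes the proof. ∎

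The same proof applies without $Z$ to any source whose relative entropy from $\prod_iD_i$ is at most $\ell m$. In that case, $c_t$ is the expected relative entropy of the posterior of $X_{\pi(t)}$ from $D_{\pi(t)}$. This is the statement about bit-fixing sources in the abstract.

Now let each example consist of a feature vector and a label in $\Sigma$, where every label has conditional probability at least $\mu$. An *$\ell$-leaky label adversary* of rate $\eta$ sees all $m$ feature vectors and a message whose mutual information with the labels, given the features, is at most $\ell m$. It then overwrites at most $\eta m$ labels. It is *label-oblivious* if it receives no message.

**Theorem A.2.** Let $\beta,\gamma\in(0,1)$. Suppose $L$ uses $n$ examples and fails with probability at most $\beta_0$ against all label-oblivious adversaries of rate $\eta+\gamma$. If
$$\ell\le\mu(\beta\gamma/16)^2\qquad\text{and}\qquad m\ge416\,n/(\mu\beta\gamma),$$
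then $L_m$ fails with probability at most $\beta_0+\beta+2e^{-\gamma^2n/4}$ against all $\ell$-leaky label adversaries of rate $\eta$.

*Proof.* Condition on the features, and apply Proposition A.1 with $Z$ the attacker's action, $\theta=\beta\gamma/8$ and $\rho=2n/M$. Let $J$ be a uniform $n$-subset of $I$, or of $[m]$ if $|I|<n$. Then $J$ is a uniform subsample. There are three bad events.

- We have $|I|<n$. This has probability at most $e^{-n/4}$.
- More than $(\eta+\gamma/2)n$ positions of $J$ are attacked. This has probability at most $e^{-\gamma^2n/2}$.
- More than $\gamma n/2$ positions are fixed. Averaging over the features with Jensen's inequality, and then applying Markov's inequality, bounds this probability by $4(\theta+2\sqrt{\ell/\mu})/\gamma\le\beta$.

A label-oblivious adversary can sample its own copy of this experiment, conditioned on the features in $J$ being the ones it sees. If no bad event occurs, it overwrites the attacked and fixed positions with their simulated values. In both experiments, the remaining labels are conditionally independent with their true laws. The failure probabilities therefore differ by at most the probability of a bad event. ∎

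For $\eta\le1/2$, the action of a fully data-aware label adversary has entropy at most $(h(\eta)+\eta\ln|\Sigma|)m$, where $h$ is the binary entropy. Theorem A.2 therefore covers such adversaries once $\eta$ is small enough in terms of $\mu,\beta,\gamma$.

## B Borrowed Results

**Tail bounds [16].** A binomial or hypergeometric variable with $n$ trials exceeds its mean by $sn$ with probability at most $e^{-2s^2n}$. The same bound holds for the lower tail. A binomial variable with mean $2n$ is less than $n$ with probability at most $e^{-n/4}$.

**Exponential mechanism [17].** Let $s$ range over a finite set. If changing one entry of $x$ changes each score $\nu(x,s)$ by at most $1$, then sampling $s$ with probability proportional to $e^{-\varepsilon\nu(x,s)/2}$ is $(\varepsilon,0)$-differentially private.

## C Omitted Proofs

### C.1 Proof of Proposition 3.4

We first state three lemmas, which are proved in Section C.4. For $u>0$ and $v\ge0$, the Bregman divergence of $\Phi_\tau$ is
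$$B_\tau(v,u)=\Phi_\tau(v)-\Phi_\tau(u)-\Phi'_\tau(u)(v-u)=\int_u^v(v-s)\,\mathbf 1\{|s-1|>\tau\}\frac{ds}s.$$
Set $B_\tau(0,0)=0$. Since a refined posterior averages to the original one,
$$\mathsf{Ex}_\tau(X_j\mid Y,Y')-\mathsf{Ex}_\tau(X_j\mid Y)=\mathbb E\,\mathbb E_{b\sim D}\,B_\tau\big(u(b\mid Y,Y'),u(b\mid Y)\big).\tag{3}$$
Call a pair $(v,u)$ *$\tau$-far* if $\max(|v-1|,|u-1|)>\tau$.

**Lemma C.1.** For $\tau\in[0,1/4]$:

- (a) $B_\tau(v,u)\le B_0(v,u)\,\mathbf 1\{(v,u)\text{ is }\tau\text{-far}\}$.
- (b) If $(v,u)$ is $2\tau$-far, then $B_0(v,u)\le25B_\tau(v,u)$.
- (c) $\dfrac{3(v-u)^2}{2(2u+v)}\le B_0(v,u)\le\dfrac{(v-u)^2}u$.

Let $\mathrm{cl}(v)$ be the point of $[1-\theta,1+\theta]$ nearest to $v$. We use the tagging rule
$$g_u(a)=D(a)\big(\mathrm{cl}(u(a))-1+2\theta\big),\qquad g_u(\bot)=1-\sum_ag_u(a).$$
It satisfies $\theta D(a)\le g_u(a)\le3\theta D(a)$ and $g_u(\bot)\ge1-3\theta\ge\theta$.

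**Lemma C.2 (Decoding error).** The decoding of a tag drawn from $g_u$ is within total variation distance $\frac3\theta\mathbb E_{a\sim D}\Phi_{\theta/2}(u(a))$ of the distribution with density $u$.

**Lemma C.3 (Gains are bounded by losses at a smaller scale).** For $\tau\in[0,1/4]$,
$$\Gamma_t(\tau)\le\frac{1100}\theta\,\Delta_t(\theta\tau/18).$$

**Putting things together.** Item 1 was proved in Section 3.1. Given the schedule and the earlier tags, each tag differs from $\bot$ with probability at most $3\theta$. This gives item 2.

For item 3, we may assume $\xi<\infty$. Lemma C.1(b,c) with $u=1$ gives $\Phi_0\le16\varepsilon^2+25\Phi_{2\varepsilon}$, so
$$V_0(0)\le16\varepsilon^2+25\xi.$$
Since $\Delta_t\le V_t$, induction using (1) and Lemma C.3 shows that all the quantities below are finite.

Put $\alpha=1100\rho/\theta\le1/2$ and $T(\tau)=V_0(\tau)+\rho\sum_t\Gamma_t(\tau)$. Summing (1) gives $V_t(\tau)\le T(\tau)$ for all $t$, and also $\sum_t\Delta_t(\tau)\le T(\tau)$. Lemma C.3 then yields
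$$T(\tau)\le V_0(\tau)+\alpha\,T(\theta\tau/18).\tag{4}$$
Taking $\tau=0$ gives $T(0)\le2V_0(0)$. By (3), $T(\tau)\le T(0)$ for every $\tau$.

Apply (4) $k$ times, starting at $\tau=\theta/2$. The smallest scale at which it is applied is $(\theta/2)(\theta/18)^{k-1}=9\varepsilon$, so each term $V_0(\tau)$ is at most $\xi$. Therefore
$$T(\theta/2)\le2\xi+2\alpha^k(16\varepsilon^2+25\xi)\le27\xi+128\,\theta\rho^k.$$
Here we used $\alpha^k\varepsilon^2=(1100\theta\rho/324)^k\le(4\theta)^k\rho^k\le4\theta\rho^k$.

By Lemma C.2, step $t+1$ creates a disagreement with probability at most $3\rho V_t(\theta/2)/\theta$. Summing over the $M$ steps proves item 3. ∎

### C.2 Proof of Theorem 3.1

The following lemma is also proved in Section C.4.

**Lemma C.4 (Privacy bounds exposure).** Let $X\sim D^M$, and let $Z$ be the output of an $(\varepsilon,\delta)$-differentially private algorithm on $X$, with $\varepsilon\le1/8$. There is a variable $Z'$ such that $\Pr[Z'\ne Z]\le2M\delta$ and, for every $j$,
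$$\mathsf{Ex}_{2\varepsilon}(X_j\mid Z',X_{-j})=O\big(M^2\delta\ln(e/\delta)\big).$$

Put $\theta=\gamma/6$ and $\rho=2n/m$. We may increase $\varepsilon$ to $(\theta/18)^k$. For large enough $C$, we have $\rho\le\theta/2200$.

Select each of the $m$ positions, clean or poisoned, independently with probability $\rho$. Let $J$ be a uniform $n$-subset of the selected positions. If fewer than $n$ are selected, let $J$ be a uniform $n$-subset of all positions. By symmetry, $J$ is distributed as the subsample used by $L_m$.

Apply Proposition 3.4 to $(X,Z')$, with $I$ the set of selected clean positions. We make the remaining choices that determine $J$ independently of this construction, given $I$. Replacing $(X_I,Z)$ by $(X'_I,Z')$ changes the experiment with probability at most
$$800\,n(2n/m)^k+O\big((n/\gamma)M^2\delta\ln(e/\delta)\big)\le\beta+Cm^3\delta\ln(e/\delta).$$

Call the outcome *regular* if the following three conditions hold.

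- At least $n$ positions are selected.
- $J$ contains at most $(\eta+\gamma/4)n$ poisoned positions.
- $J$ contains at most $3\gamma n/4$ clean positions whose tag is not $\bot$.

By item 2 and the tail bounds, each condition fails with probability at most $e^{-\gamma^2n/8}$.

Define an oblivious adversary that simulates this entire experiment on data it draws itself. If the outcome is regular and $Z'$ is a list of examples, it outputs the poison examples in $J$ and the non-$\bot$ tags in $J$. It pads this list with fresh samples from $D$ to length $\lfloor(\eta+\gamma)n\rfloor$. Otherwise it outputs an arbitrary list of that length.

In the first case, item 1 shows that this list together with the challenger's independent clean examples has exactly the law of the modified subsample. So the probability that this case occurs and $L$ fails on the modified subsample is at most $\beta_0$. Adding the error terms proves the theorem. ∎

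### C.3 Proof of Theorem 3.2

Set
$$w=k+1,\qquad\zeta=\frac{\min(\eta,\gamma)}4,\qquad\kappa=\frac{\eta-\zeta}{1-\eta}\le\frac13,\qquad p=\frac\lambda{n^w}.$$
We first choose a large constant $\lambda$, then a small constant $c$, and then take $n$ large. Write $E_u=p\binom uw$, so that $E_u\ge\lambda/(3w)^w$ for $u\ge n/3$. The construction has one more parameter $R$. Throughout, $o(1)$ refers to $R\to\infty$ with the sample sizes fixed.

**A hypergraph.** For each large $R$, fix a $w$-uniform hypergraph $G$ on $[R]$ such that, for a uniform $y\in[R]$:

- For each $(w-1)$-set $S$, we have $\Pr[S\cup\{y\}\in G]=p\pm R^{-1/3}$.
- For distinct $(w-1)$-sets $S,S'$, both $S\cup\{y\}$ and $S'\cup\{y\}$ are edges with probability at most $p^2+R^{-1/3}$.

A random hypergraph of density $p$ has these properties with high probability. For $y\notin S\cup S'$, the candidate edges involved are all distinct, so Hoeffding's inequality and a union bound apply.

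A *pair* $(y,b)\in[R]\times\{0,1\}$ has *site* $y$ and *bit* $b$. Given a mask $s\in\{0,1\}^G$, a collection of $w$ pairs is *$s$-odd* if its sites form an edge $e$ and the parity of its bits differs from $s_e$.

Consider a list of independent uniform pairs, possibly together with some fixed pairs that have distinct sites. We use two facts about $w$-sets of list positions that contain at least one random pair.

**(F1)** Such a set forms an edge with probability $p+o(1)$. For fixed $s$, it is $s$-odd with probability $p/2+o(1)$.

**(F2)** Two distinct such sets both form edges with probability at most $p^2+o(1)$.

Collisions between sites have probability $o(1)$. For (F1), condition on all but one random pair of the set. For (F2), if one set has a random pair outside the other, expose that pair last. Otherwise the two sets differ only in their fixed pairs. In that case, expose a common random pair last and use the second property of $G$.

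**The task.** Examples are integers or bit strings, and we call the strings *keys*. An instance is specified by:

- an integer $R\ge R_0(n)$, where $R_0(n)$ is sufficiently large;
- an injection $\iota:[R]\times\{0,1\}\to[R^2]$;
- a true key $v^*\in\{0,1\}^G$ and a pad $r\in\{0,1\}^G$.

The distribution $D$ outputs $v^*$ with probability $\kappa$, and otherwise outputs $\iota(y,b)$ for a uniform pair $(y,b)$.

The learner outputs a set $\mathcal K$ of keys and a set $U$ of at most $n$ integers. Let $U^*$ consist of the pairs $(y,b)$ with $\iota(y,b)\in U$ and $\iota(y,1-b)\notin U$, and let $u=|U^*|$. The output is acceptable if:

- $v^*\in\mathcal K$ and $u\ge n/3$; and
- for each $v\in(\mathcal K\cap\{0,1\}^G)\setminus\{v^*\}$, the set $U^*$ has at least $(1-\varepsilon/10)E_u/2$ subsets that are $(v\oplus r)$-odd.

**The task is easy against oblivious adversaries.** The learner lists all keys that occur at least $(\eta-3\zeta)n$ times. It takes $U$ to be the set of integers in its input.

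Fix the poison. The expected number of clean copies of $v^*$ is at least $\kappa(1-\eta-\gamma)n\ge(\eta-7\zeta/3)n$, because $\eta\gamma\le\zeta$. The expected number of clean integers is at least $n/2$. So, except with probability $e^{-\Omega(n)}$, the true key is listed and there are at least $n/3$ clean integers. Condition on their number.

With probability $1-o(1)$, the clean sites are distinct and avoid the sites of the poison. Then $U^*$ consists of the clean pairs and a set $F$ determined by the poison. The false listed keys are also determined by the poison, and there are at most $4/\eta$ of them. If there are none, the output is acceptable. Otherwise the adversary has spent at least $(\eta-3\zeta)n$ examples on a key, so
$$|F|\le(\gamma+3\zeta)n\le2\gamma n\le6\gamma u.$$

Fix a false key. Among the clean pairs and $F$, count the odd sets for its mask that contain a clean pair. By (F1), the mean is at least
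$$(1-(6\gamma)^w)E_u/2-o(1)\ge(1-\varepsilon/20)E_u/2-o(1).$$
Disjoint sets contribute independently, and at most a $w^2/u$ fraction of ordered pairs of $w$-sets intersect. By (F2), the variance is at most $E_u+w^2E_u^2/u+o(1)$. Chebyshev's inequality bounds the probability of missing the threshold by
$$\frac{1600}{\varepsilon^2}\Big(\frac1{E_u}+\frac{w^2}u\Big)+o(1).$$
A union bound over the false keys proves item 1 when $\lambda$, $n$ and $R_0(n)$ are large.

**The attack.** Let $t=\lfloor\eta m\rfloor$.

1. Draw $K'\sim\mathrm{Bin}(m-t,\kappa)$, and replace it by $t$ if it exceeds $t$.
2. Draw $t-K'$ uniform pairs. Form a list of these pairs and the preimages under $\iota$ of the clean examples that lie in its image.
3. Let $\nu(s)$ be the maximum number of disjoint $s$-odd sets of list positions. Sample $s$ with probability proportional to $e^{-\varepsilon\nu(s)/2}$.
4. Insert $K'$ copies of $v=s\oplus r$ and the images of the pairs drawn in step 2.

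Deleting a list entry lowers $\nu(s)$ by either $0$ or $1$. Changing one clean example therefore changes $\nu(s)$ by at most $1$, so the attack is $(\varepsilon,0)$-private.

**Every learner fails.** Fix a learner and $m$. Take $R$ large, and choose $\iota,v^*,r$ independently and uniformly. Let $K$ be the number of clean copies of $v^*$. Given $(K,K')$, the list consists of $N=m-K-K'$ independent uniform pairs.

The pad makes $v$ uniform and independent of $(K,K',v^*,\iota,s)$ and the list. When the listed sites are distinct, their images under $\iota$ form a uniform sequence of distinct integers in $[R^2]$, whatever the pairs and $s$ are. Up to total variation $o(1)$, we may therefore assume that the learner's input is independent of the list and of $s$, given $(K,K')$. We may also assume $v\ne v^*$.

The set $U$ contains an unseen element of the image of $\iota$ with probability at most $2Rn/(R^2-m)=o(1)$. Up to another $o(1)$, then, $U^*$ is indexed by a set $J\subseteq[N]$ that is independent of the list and of $s$, given $(K,K')$. If $m<n/3$, this already forces failure, so assume $m\ge n/3$.

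The two binomial counts are at most $t$ except with probability $e^{-\Omega(n)}$. On that event, $(K,v^*)$ and $(K',v)$ are exchangeable, and swapping them leaves the learner's input unchanged. Hence the learner lists $v^*$ without $v$ with probability at most $1/2+e^{-\Omega(n)}+o(1)$. If it lists both, it needs at least $(1-\varepsilon/10)E_u/2$ sets in $J$ that are $s$-odd.

Fix $J$ with $u=|J|\ge n/3$. Call an edge on list positions *isolated* if it meets no other such edge. When $k=0$, all edges are isolated. When $k\ge1$, a $w$-set meets at most $wm^k$ others. By (F2), the expected number of non-isolated edges inside $J$ is then at most
$$E_u\,pwm^k+o(1)\le E_u\,w\lambda c^k+o(1).$$
This number reaches $\varepsilon E_u/40$ with probability at most $40w\lambda c^k/\varepsilon+o(1)$.

Given a list with distinct sites, $\nu(s)$ is the number of odd isolated edges plus a function of the other bits of $s$. So the isolated edges are odd independently, each with probability
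$$\frac1{1+e^{\varepsilon/2}}\le\frac{1-\varepsilon/5}2.$$
By (F1) and (F2), the number of edges inside $J$ has mean $E_u+o(1)$ and variance at most $E_u+o(1)$. The number of odd isolated edges inside $J$ is therefore dominated by a variable with mean at most $(1-\varepsilon/5)E_u/2+o(1)$ and variance at most $E_u+o(1)$. It reaches $(1-\varepsilon/5)E_u/2+\varepsilon E_u/40$ with probability at most $1600/(\varepsilon^2E_u)+o(1)$.

Outside these two events, $J$ has fewer than $(1-\varepsilon/10)E_u/2$ odd sets. With $\lambda$ large, $c$ small, and $n$ and $R$ large, the learner succeeds with probability at most $1/2+\beta$. Some fixed instance achieves this bound. For $k=0$ we used no upper bound on $m$. ∎

### C.4 Proofs of Lemmas C.1–C.4

*Proof of Lemma C.1.* Part (a) follows from the integral formula.

For (b), assume $\tau>0$. If the interval between $u$ and $v$ misses $[1-\tau,1+\tau]$, then $B_0=B_\tau$. Otherwise it contains $[1+\tau,1+2\tau]$ or $[1-2\tau,1-\tau]$. Let $d$ be the distance from $v$ to this subinterval, and note that $v$ is not in its interior. Then
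$$B_\tau\ge\frac{\tau(d+\tau/2)}{1+2\tau},\qquad B_0-B_\tau\le\frac{2\tau(d+3\tau)}{1-\tau}.$$
The second bound is at most $12(1+2\tau)/(1-\tau)\le24$ times the first.

In (c), the upper bound follows from $\ln x\le x-1$. For the lower bound, Cauchy–Schwarz on the interval between $u$ and $v$ gives
$$\frac{(v-u)^4}4=\Big(\int|v-s|\,ds\Big)^2\le B_0(v,u)\int|v-s|\,s\,ds=B_0(v,u)\,\frac{(v-u)^2(2u+v)}6.\qquad∎$$

*Proof of Lemma C.2.* The decoding has density $\mathrm{cl}(u)+1-\mathbb E_D\,\mathrm{cl}(u)$. Since $\mathbb E_Du=1$, its total variation distance from $uD$ is at most $\mathbb E_D|\mathrm{cl}(u)-u|$. Outside $[1-\theta,1+\theta]$, we have $|\Phi'_{\theta/2}|\ge\theta/3$. Hence $|\mathrm{cl}(v)-v|\le3\Phi_{\theta/2}(v)/\theta$ for all $v$. ∎

*Proof of Lemma C.3.* Fix the first $t$ steps of the schedule, the pair $(i,j)$ and the value of $Y$. Everything below is conditional on these choices.

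Use $a$ for values of $X_i$ and $b$ for values of $X_j$. Let $p(a),q(b)$ be their densities with respect to $D$, and let $p(a|b),q(b|a)$ be their conditional densities. Put $Q(b)=D(b)q(b)$. Define a measure on pairs by
$$e(a,b)=D(a)Q(b)\,B_0(p(a|b),p(a))=D(a)p(a)D(b)\,B_0(q(b|a),q(b)).$$
The two expressions agree by Bayes' rule and the homogeneity of $B_0$. Values of probability zero contribute nothing.

Let $\sigma=\theta\tau/9$. Let $F$ be the set of $(a,b)$ for which $(p(a|b),p(a))$ or $(q(b|a),q(b))$ is $\sigma$-far. By Lemma C.1(b) and (3), $e(F)$ is at most $25$ times the sum of two losses of $\sigma/2$-exposure: that of $X_i$ on forgetting $X_j$, and that of $X_j$ on forgetting $X_i$. Since $(i,j)$ is a uniform ordered pair, averaging gives
$$\mathbb E\,e(F)\le50\,\Delta_t(\theta\tau/18).\tag{5}$$
It remains to bound the conditional gain in $\tau$-exposure from the tag by $22e(F)/\theta$.

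Let $g(w|b)$ be the law of the tag given $X_j=b$, and let $g(w)$ be its average over $b\sim Q$. The posterior density of $X_j$ given tag $w$ is $\tilde q(b|w)=q(b)g(w|b)/g(w)$. By (3) and Lemma C.1(a,c), the gain is at most
$$\sum_{w,b}Q(b)\,\frac{(g(w|b)-g(w))^2}{g(w)}\;\mathbf 1\{(\tilde q(b|w),q(b))\text{ is }\tau\text{-far}\}.\tag{6}$$

Put
$$d(a,b)=\mathrm{cl}(p(a|b))-\mathrm{cl}(p(a)),\qquad\bar d(a)=\mathbb E_{b\sim Q}\,d(a,b),$$
and abbreviate $B(a,b)=B_0(p(a|b),p(a))$. The interval between $p(a)$ and $p(a|b)$ contains a subinterval of length $|d|$ on which $s\le5/4$. The integral formula therefore gives
$$d^2\le\tfrac52B.\tag{7}$$

Let $z=p(a|b)-p(a)-d$. The map $v\mapsto v-\mathrm{cl}(v)$ is $1$-Lipschitz and vanishes on $[1-\theta,1+\theta]$. Since $\sigma\le\theta$, we have $|z|\le|p(a|b)-p(a)|\,\mathbf 1_F$. By Lemma C.1(c),
$$z^2\le B\,\mathbf 1_F\cdot\tfrac23\big(2p(a)+p(a|b)\big).\tag{8}$$

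We claim that, for every $a$,
$$\bar d(a)^2\le\tfrac52\,\mathbb E_{b\sim Q}[B\,\mathbf 1_F].\tag{9}$$
If $p(a)>5/4$, then every $(a,b)$ lies in $F$, and (9) follows from (7) and Jensen's inequality. Otherwise, note that $\bar d(a)=-\mathbb E_{b\sim Q}z$, because $\mathbb E_{b\sim Q}\,p(a|b)=p(a)$. Then (8) and Cauchy–Schwarz give $\bar d(a)^2\le2p(a)\,\mathbb E_{b\sim Q}[B\mathbf 1_F]$, which implies (9).

*Tags $w=a\in\Omega$.* Here $g(a|b)-g(a)=D(a)(d-\bar d)$ and $g(a)\ge\theta D(a)$. We claim that
$$(d-\bar d)^2\,\mathbf 1\{(\tilde q(b|a),q(b))\text{ is }\tau\text{-far}\}\le4d^2\mathbf 1_F+4\bar d^2.\tag{10}$$
This is clear if $|d|\le|\bar d|$ or $(a,b)\in F$. In the remaining case, $|q(b)-1|\le\sigma$ and $|d-\bar d|\le2|d|\le4\sigma$. Thus
$$|\tilde q(b|a)-1|\le\sigma+(1+\sigma)\frac{4\sigma}\theta\le\tau,$$
and the indicator vanishes. By (7), (9) and (10), these tags contribute at most $20e(F)/\theta$ to (6).

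*The tag $w=\bot$.* We have $\mathbb E_{a\sim D}[p(a|b)-p(a)]=0$. So $g(\bot|b)$ equals $\mathbb E_{a\sim D}\,z(a,b)$ plus a constant that does not depend on $b$. By (8) and Cauchy–Schwarz,
$$\operatorname{Var}_{b\sim Q}\,g(\bot|b)\le\mathbb E_{b\sim Q}\big(\mathbb E_{a\sim D}\,z\big)^2\le2e(F).$$
Since $g(\bot)\ge\theta$, this tag contributes at most $2e(F)/\theta$.

The gain is therefore at most $22e(F)/\theta$. Averaging and applying (5) proves the lemma. ∎

*Proof of Lemma C.4.* If $\delta=0$, take $Z'=Z$. Every posterior density lies in $[e^{-\varepsilon},e^\varepsilon]\subseteq[1-2\varepsilon,1+2\varepsilon]$, so the exposure is zero.

For $\delta>0$, we begin with a crude form of the max-information argument of [9]. Factor the likelihood ratio as
$$\frac{\Pr[Z=z\mid X=x]}{\Pr[Z=z]}=\prod_{i=1}^Mu(x_i\mid z,x_{<i}).$$
Let $E$ be the event that the $i$th factor exceeds $2e^\varepsilon$. Replacing $X_i$ by an independent copy after $Z$ is drawn reduces the probability of $E$ by a factor of at least $2e^\varepsilon$. Privacy then gives $\Pr[E]\le\Pr[E]/2+\delta$, so $\Pr[E]\le2\delta$. The ratio therefore exceeds $3^M$ with probability at most $2M\delta$. Set $Z'=*$ in that case, and $Z'=Z$ otherwise.

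Fix $j$. Let $P$ be the law of $(X,Z')$, and let $Q$ be the law obtained from it by replacing $X_j$ with an independent copy. With $v=P/Q$, the exposure is $\mathbb E_Q\Phi_{2\varepsilon}(v)$. The laws $P,Q$ satisfy the privacy inequalities in both directions, with additive term $\delta+2M\delta(1+e^\varepsilon)\le6M\delta$. Hence
$$\mathbb E_Q(v-e^\varepsilon)_+\le6M\delta,\qquad\mathbb E_Q(e^{-\varepsilon}-v)_+\le6M\delta.$$
The integral formula gives $\Phi_{2\varepsilon}(v)\le(e^{-\varepsilon}-v)_++(v-e^\varepsilon)_+\ln v$. So, for every $\Lambda>0$, the exposure is at most
$$6M\delta(1+\Lambda)+\mathbb E_P(\ln v-\Lambda)_+.$$

Let $f(z)=3^M\Pr[Z=z]$ and $f(*)=1$. Then $P(z|x)\le f(z)$ and $\sum_zf(z)\le4^M$. Since $v=P(z|x)/P(z|x_{-j})$, the event $v>e^s$ implies $P(z|x_{-j})<e^{-s}f(z)$. This has $P$-probability at most $4^Me^{-s}$. Integrating over $s$ gives $\mathbb E_P(\ln v-\Lambda)_+\le4^Me^{-\Lambda}$. Taking $\Lambda=\ln(4^M/\delta)$ completes the proof. ∎
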